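# Learning from an Unknown Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from a Learner (LfL) asks for the reward of an agent that is observed while it improves. Existing methods recover it by inverting an assumed learning algorithm. We show that no such model is needed. In episodic problems with noisy actions, it is enough that the *learner* would also have improved under other dynamics. The law of its trajectories in one environment then determines its reward up to scale and shaping. For online learners, and for learners stalled on a plateau, we give an explicit inversion formula with polynomial sample complexity. On a plateau, the trajectories of a single run let the *observer* become near-optimal, although the update rule, policy class and regularizer are all unknown. Finally, we show that a general improving *learner* can hide its reward for a time exponential in its batch size. We determine the exponent under a no-tie condition.

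## 1. Introduction

Nadia has played the same dice game every evening for years. She stopped getting better long ago, but she still adjusts her strategy a little after each game. Omar watches from the next table. He sees the moves and the dice, but he does not know how the game is scored. Nor does he know how Nadia learns, which strategies she can conceive, or which habits hold her back. *Can Omar work out the scoring and play better than Nadia?*

Russell (1998) asked whether a reward can be inferred during learning. Jacq et al. (2019) formalized the question as LfL, where the *observer* knows only that the *learner* improves. They solved it for soft policy iteration and left the general problem open. Later positive results also rest on a model of the *learner*, such as gradient ascent (Ramponi et al., 2020) or a given bandit algorithm (Guo et al., 2022). Without a model, the known results are negative. A policy cannot be split into a reward and an unknown planner (Armstrong & Mindermann, 2018), and low regret in the observed environment reveals only the best actions (Abdel Sadek et al., 2026).

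We use a fact that these negative results leave aside: a *learner* does not know the dynamics. After a streak of luck, it must react as it would in a world where that streak is typical. Its behaviour in one noisy environment therefore contains its behaviour in many others.

Our first contribution is an identification theorem. It covers learners with arbitrary memory, including every algorithm that has no regret under all dynamics.

Our second contribution is an inversion formula that is the same for all update rules. The correlation between the surprises in a batch and the next change in the *learner*'s opening move is proportional to the temporal-difference error. That error is a shaped version of the reward.

Our third contribution is an algorithm that recovers the whole reward from one run. It overtakes a slow online *learner* before the latter has appreciably moved. It surpasses a stalled *learner* from states and actions alone, as Omar hoped.

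Our last contribution gives the cost of the general case. With batches of $n$ episodes, about $e^{nI}$ updates are necessary and sufficient. Here $I$ is the divergence to the nearest environment in which all policies are equally good.

## 2. Problem setting

States are arranged in finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. Each $s\in\mathcal S_h$ with $h\le H$ has a set of successors $N(s)\subseteq\mathcal S_{h+1}$, and every state is reachable. There are finitely many actions, and at least two. We make two assumptions on the task.

- **Actions are noisy.** For every action $a$, the true dynamics satisfy $P(x|s,a)>0$ exactly when $x\in N(s)$. This holds if the chosen action is occasionally replaced by a random one.
- **Rewards depend on what happens.** A transition from $s$ to $x$ pays $r(s,x)$. The *observer* never sees this payment.

Write $R(\tau)$ for the total reward of a trajectory $\tau=(s_1,a_1,\dots,s_{H+1})$. We assume that $R$ is not constant and normalize it so that $\min R=0$ and $\max R=1$.

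A *shaping* is a reward of the form $f(x)-f(s)$ with $f=0$ on $\mathcal S_{H+1}$ (Ng et al., 1999). Equivalently, its total is the same on all trajectories. The goal is to recover $r$ up to a positive factor and a shaping.

An *environment* $P'$ gives a distribution on $N(s_h)$ after every history $(s_1,a_1,\dots,s_h,a_h)$. It is *Markov* if this distribution depends only on $(s_h,a_h)$. Policies $\pi(a|s)$ are Markov, and
$$\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1 .$$
The expected return is $J_{P',r}(\pi)$, or simply $J_{P'}(\pi)$. An environment is *indifferent* for a reward if all policies have the same return in it. In a Markov environment, $d^\pi(s)$ is the probability of visiting $s$, and $V^\pi,Q^\pi$ are the usual value functions.

## 3. Counterfactual improvements

A *learner* is any randomized procedure that accesses the environment only through its experience.

**Lemma 1 (Change of environment).** *Let $X$ be a bounded function of the trajectories and policies in a finite stretch of a run. Let $w_{P'}$ be the product, over the transitions of this stretch, of their probability under $P'$ divided by their probability under $P$. Given the learner's state at the start of the stretch,*
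$$\mathbb E_{P'}[X]=\mathbb E_P[w_{P'}X].$$

*Proof.* The joint law is the product of the transition probabilities and of the *learner*'s conditional choices. The latter do not depend on the environment, and every transition possible under $P'$ is possible under $P$. □

For finite-sample results we need to quantify one update. The *learner* holds a policy $\pi$, collects a batch $\mathcal D$ of $n$ independent trajectories, and moves to $\pi^+$ by an arbitrary randomized rule. The new policy lies in a *menu* $\mathcal C\ni\pi$ of policies within distance $\eta$ of $\pi$.

The *learner*'s objective is $F_{P'}=J_{P'}+\Omega$, where $\Omega$ is any function of the policy that does not depend on the environment. The best available slope is
$$G_{P'}=\sup_{\pi'\in\mathcal C}\frac{F_{P'}(\pi')-F_{P'}(\pi)}{\eta}.$$
The rule, $\mathcal C$ and $\Omega$ are unknown. They may change at every update as a function of the past.

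**Definition 1.** Let $0<\kappa\le\frac12$ and $\beta\ge0$. An update is *$(\kappa,\beta)$-improving* on a class of environments if, given the past, every $P'$ in the class satisfies
$$\mathbb E_{P'}\big[F_{P'}(\pi^+)-F_{P'}(\pi)\big]\ \ge\ \eta\,(\kappa G_{P'}^2-\beta).\tag{1}$$

Fix an action $a^\circ$. We single out two kinds of update.

- An update is **free** if $\Omega=0$ and $\mathcal C$ is the whole ball of radius $\eta$.
- An update is **stalled** if $|F_P(\pi')-F_P(\pi)|\le\beta\eta$ on $\mathcal C$, while $\mathcal C$ contains policies that raise and that lower $\pi(a^\circ|s_1)$ by at least $\kappa\eta$.

For example, take REINFORCE (Williams, 1992) with a smooth policy family, a smooth regularizer, a bounded baseline and a positive definite preconditioner. Its gradient estimate is unbiased in every environment, Markov or not. Taylor's formula then gives (1) with $\beta=O(\eta)$. The update is stalled near any stationary point of $F_P$ at which $\pi(a^\circ|s_1)$ has a nonzero gradient. Such a point can be far from optimal for $r$.

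## 4. Recovering rewards from unknown improvements

### 4.1. Rewards that cannot be improved together

Call a Markov environment $P'$ *regular* for $r$ if there is a function $V$, zero on $\mathcal S_{H+1}$, such that for all nonterminal $s$ and all $a$,
$$\sum_xP'(x|s,a)\,W(s,x)=V(s),\qquad W(s,x):=r(s,x)+V(x),\tag{2}$$
and no $W(s,\cdot)$ is constant on $N(s)$. In words, the actions are tied but the successors are not. A regular environment is indifferent.

**Lemma 2 (Opposition).** *Assume $|N(s)|\ge3$ for every nonterminal $s$. Let $P^*$ be regular for $r$. Let $\rho$ be a reward that is not of the form $cr+\text{shaping}$ with $c\ge0$. Then every neighbourhood of $P^*$ contains a Markov $P'$ such that $J_{P',r}$ is not constant, while $J_{P',r}+tJ_{P',\rho}$ is constant for some $t>0$.*

*Proof.* See Appendix A. □

In such an environment, any gain for $r$ is a loss for $\rho$. Fix a baseline policy $\pi_{\rm ref}$. Say that a *learner* with successive trajectories $\tau_1,\tau_2,\dots$ *makes progress* for $r$ if
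$$\liminf_{T\to\infty}\frac1T\sum_{i\le T}\mathbb E_{P'}[R(\tau_i)]>J_{P'}(\pi_{\rm ref})$$
in every Markov environment that is not indifferent. With the uniform baseline, this holds for any algorithm that has sublinear expected regret in each Markov environment. Definition 1 is not needed here.

**Theorem 1 (Identification).** *Assume $|N(s)|\ge3$ for every nonterminal $s$, and that $r(s,\cdot)$ is nonconstant for each $s\in\mathcal S_H$. Let one learner make progress for $r$, and another for a reward $\rho$ that is not a shaping. If their state-action sequences have the same law under $P$, then $\rho=cr+\text{shaping}$ with $c>0$.*

*Proof.* See Appendix A. □

The *learner*'s ignorance is essential. In a one-step task with known dynamics, moving towards the best action improves every reward with that best action.

### 4.2. Inverting an unknown improvement

Let $\bar\pi$ be a reference policy close to $\pi$. Let $\bar d$ and $\bar V$ be its visit probabilities and values under $P$, and put
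$$\bar P(x|s)=\sum_a\bar\pi(a|s)P(x|s,a).$$
Let $\tilde P$ be $P$ with every row at $s_1$ replaced by $\bar P(\cdot|s_1)$. For $s\in\mathcal S_h$ and $x\in N(s)$, define
$$\varphi_{s,x}(\tau)=\mathbb 1\{s_h=s\}\,\frac{\mathbb 1\{s_{h+1}=x\}-\bar P(s_{h+1}|s)}{\bar d(s)\,\tilde P(s_{h+1}|s,a_h)},$$
$$z_{s,x}(\tau)=\big(\mathbb 1\{a_1=a^\circ\}-\bar\pi(a^\circ|s_1)\big)\,\frac{\bar P(s_2|s_1)}{P(s_2|s_1,a_1)}\,\varphi_{s,x}(\tau).\tag{3}$$
This score measures the coincidence between the opening move and a surprising transition to $x$. It involves neither the reward nor the update rule. Put
$$Z_{s,x}=\sum_{\tau\in\mathcal D}z_{s,x}(\tau),\qquad \Delta=\pi^+(a^\circ|s_1)-\pi(a^\circ|s_1).$$

Let $M\ge2$ bound $H$, $n$, $1/\kappa$ and the reciprocals of all $P(x|s,a)$, $\pi(a|s)$ and $d^\pi(s)$, for $x\in N(s)$ and nonterminal $s$. In Theorems 2 and 3, $C$ and $C'$ are universal constants.

**Theorem 2 (Inversion).** *Let an update be $(\kappa,\beta)$-improving on all environments, with $\eta\le\beta\le M^{-C}$ and $\|\bar\pi-\pi\|\le\beta$. Suppose that either*

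1. *it is free and $n=1$, or*
2. *it is stalled, with any $n$.*

*Then there is a single number $c\ge\kappa^3/2$ such that, for all transitions $(s,x)$,*
$$\left|\frac1\eta\,\mathbb E_P[\Delta\,Z_{s,x}]-c\,\big(r(s,x)+\bar V(x)-\bar V(s)\big)\right|\le M^{C'}\beta^{1/6}.$$

*Proof.* See Appendix B. □

Up to the error term, the unknown algorithm enters only through $c$. The reward at every depth is read from the change in one probability at the first state.

## 5. Learning from the trajectories of one run

Consider a run $\pi_1,\mathcal D_1,\pi_2,\mathcal D_2,\dots$. Each update has its own factor $c$ and its own shaping. A sum of positive multiples of shaped versions of $r$ is again of that form, so the estimates can simply be added.

**Algorithm 1: Reward from the opening move**

*Input:* batches $\mathcal D_1,\dots,\mathcal D_{K+1}$ with $K$ even, and the policies if they are available.

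1. Estimate $P$ by the empirical transition frequencies.
2. If policies are available, set $\bar\pi_k=\pi_k$ and $Y_k=\pi_{k+1}(a^\circ|s_1)-\pi_k(a^\circ|s_1)$.
3. Otherwise, let $\bar\pi_k$ be the empirical policy of the first $K/2$ batches. Let $Y_k$ indicate whether the first trajectory of $\mathcal D_{k+1}$ opens with $a^\circ$.
4. Compute the score vector $Z_k$ of $\mathcal D_k$ from (3).
5. Return $\hat r=\sum_{K/2<k\le K}Y_kZ_k$.

**Theorem 3 (Recovery from one run).** *Let $\varepsilon,\xi\in(0,1)$. Suppose each of the $K$ updates is $(\kappa,\beta)$-improving on all environments and is of one of the two kinds in Theorem 2. Suppose $M,\eta,\beta$ are common to all updates, with $\eta\le\beta\le\varepsilon^6M^{-C}$. Assume either that*

*(a) policies are observed and $K\ge M^C\varepsilon^{-2}\ln(2/\xi)$, or that*

*(b) only trajectories are observed, the policies stay within $\beta$ of one another, and $K\ge M^C(\varepsilon\eta)^{-2}\ln(2/\xi)$.*

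*Then, with probability at least $1-\xi$, a positive multiple of $\hat r$ is within $\varepsilon$ of $r+\text{shaping}$ in sup norm. On this event, in every environment, a policy optimal for $\hat r$ is $2H\varepsilon$-optimal for $r$.*

*Proof.* See Appendix C. □

In case (a), $K$ does not depend on $\eta$, whereas the *learner* gains at most $HK\eta$ in $K$ updates. For small steps, the *observer* solves the task while the *learner* is still at its starting level.

Case (b) is the plateau. The position of the plateau says nothing about $r$, because a suitable $\Omega$ makes any policy stationary. The information comes entirely from the way the *learner* fluctuates around it.

## 6. How long can a learner hide its reward?

We now consider free updates with large batches, away from any plateau. Improvement is required only in Markov environments.

Fix an initial policy $\pi_1$ with positive entries. Let $\mu^\pi_{P'}$ be the law of one trajectory, and define
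$$D(P')=\mathrm{KL}\big(\mu_{P'}^{\pi_1}\,\|\,\mu_P^{\pi_1}\big),$$
$$I(r)=\min_{P'\text{ indifferent for }r}D(P'),\qquad I^+(r)=\inf_{P'\text{ regular for }r}D(P'),$$
where $P'$ ranges over Markov environments. Under the assumptions of Theorem 1, $I(r)\le I^+(r)<\infty$.

The two exponents coincide whenever a nearest indifferent environment is regular. This always holds for $H=1$. It also holds if every nonterminal state has two successors such that all continuations through the first pay more than all continuations through the second. To see this, take a minimizer and make its unreachable rows independent of the action.

The *observer* knows $P$ and sees the batches and policies of $K$ updates. We let $n\to\infty$ with $K\eta\to0$, so that the *learner* remains a beginner. An *observer* is *consistent* if its estimate converges in probability to $r$, modulo positive scaling and shaping.

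**Theorem 4 (Exponential threshold).** *Assume $|N(s)|\ge3$ for every nonterminal $s$.*

*(a) Let $t>t'>0$ and $K\ge e^{nt}$. There is one observer that is consistent for every $r$ with $I^+(r)<t'$ and all learners whose updates are free and $(\kappa,\beta)$-improving on Markov environments, with $\kappa$ fixed and $\beta\to0$. If instead $n$ is fixed, then $K\to\infty$ suffices whenever $I^+(r)<\infty$.*

*(b) Let $0<t<I(r)$ and $K\le e^{nt}$. For every $r'$ close enough to $r$, there are a learner for $r$ and a learner for $r'$ whose observations have total variation distance tending to zero. Their updates are free and $(\kappa,0)$-improving on Markov environments, with $\kappa>0$ independent of $n$. Hence no observer is consistent for all rewards near $r$.*

*Proof.* See Appendix D. □

When $I=I^+$, the threshold is $e^{nI(r)+o(n)}$. The *observer* has to wait for batches that happen to look as if the *learner*'s choices did not matter. This also suggests why a plateau is easy: a stalled *learner* is already indifferent among the moves available to it.

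## 7. Related work

Jacq et al. (2019) invert a soft policy improvement and obtain the reward up to a shaping specific to that improvement. Theorem 2 has the same form for an unknown rule. Ramponi et al. (2020) give finite-sample bounds for gradient ascent in a known policy family. The recent preprint *RL Can Be Unscrambled* (2027) estimates what was rewarded from language-model checkpoints, using the form of the trainer's update.

In bandits, Guo et al. (2022) invert known elimination and confidence-bound algorithms. Petriconi et al. (2026) recover the internal estimates of learners close to a reference sampling rule.

Abdel Sadek et al. (2026) are closest in aim. They show that low regret in the observed environment does not identify the reward. Theorem 1 is compatible with this, since it asks for progress under other dynamics too and uses the law of the run. Laidlaw & Russell (2021) show that uncertainty helps to identify the loss of a fixed binary decision maker, even one with a restricted hypothesis class.

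Identification from experts in several environments is studied by Amin & Singh (2016) and Cao et al. (2021). Here the additional environments are never deployed. Lemma 2 is related to the result of Skalse et al. (2022) that inequivalent rewards disagree on some pair of policies. We need them to disagree on all pairs, near a prescribed environment.

Several ingredients are borrowed. Improvement in every environment is the *absolute expediency* of Lakshmivarahan & Thathachar (1973). Börgers et al. (2004) showed that it strongly constrains bandit learning rules. Lemma 1 is the standard likelihood-ratio identity (Glynn, 1990), used across dynamics by Eysenbach et al. (2021). Reading a response from spontaneous fluctuations is the principle of Kubo (1966), and Daw et al. (2011) study how a first choice is repeated after rare transitions. The exponent in Theorem 4 has the form of the cost of importance sampling (Chatterjee & Diaconis, 2018).

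## 8. Conclusion

A *learner* that improves without knowing the dynamics reveals its reward, whatever its algorithm. Recovery is polynomial for online and stalled learners, and exponential in the batch size in general.

The results need noisy actions and rewards attached to transitions. Theorems 2–4 require improvement conditionally on the past, which a *learner* with a stale critic may violate. Theorem 1 has no such restriction, but it is not quantitative. Theorems 2 and 3 also use improvement in history-dependent environments, and their exponents are not optimized. The exact threshold when $I<I^+$ remains open.

## Appendix A. Proofs of Lemma 2 and Theorem 1

We repeatedly *repair* a row. Let $p$ be a positive probability vector and $W$ a nonconstant vector, with $\langle p,W\rangle=v$. For $(W',v')$ near $(W,v)$, there is $p'$ near $p$ with $\langle p',W'\rangle=v'$. It suffices to move mass between two coordinates at which $W$ differs.

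**Proof of Lemma 2.** Let $U$ be an open neighbourhood of $P^*$.

*Step 1: we may assume that all rows of $P^*$ are positive.* For $h=1,\dots,H$ in turn, mix every row of layer $h$ with the uniform distribution on $N(s)$, using a common small weight. Equation (2) still holds on layer $h$, with slightly changed values. If $h>1$, the rows of layer $h-1$ are already positive, and we repair them so that their values do not change. Small enough weights keep the environment regular and inside $U$.

*Step 2: if every positive $r$-regular environment in $U$ is indifferent for $\rho$, then $\rho=cr+\text{shaping}$ for some real $c$.*

By repair, every $V'$ near $V$ that vanishes on $\mathcal S_{H+1}$ is the value function of such an environment. Put $W'(s,x)=r(s,x)+V'(x)$. Define $W^\rho$ in the same way from $\rho$ and the $\rho$-values of the uniform policy.

All states are visited with positive probability. Indifference for $\rho$ therefore means that $\langle P'(\cdot|s,a),W^\rho(s,\cdot)\rangle$ does not depend on $a$.

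Add to one row at $s$ a small vector orthogonal to $\mathbf 1$ and $W'(s,\cdot)$. This preserves $r$-regularity and leaves $W^\rho(s,\cdot)$ unchanged, so the vector is also orthogonal to $W^\rho(s,\cdot)$. Hence
$$W^\rho(s,\cdot)\in\operatorname{span}\{\mathbf 1,W'(s,\cdot)\}.\tag{4}$$

We show by backward induction that there are numbers $c(s),b(s)$ such that, on all paths from $s$, the $\rho$-return equals $c(s)$ times the $r$-return plus $b(s)$. For $s\in\mathcal S_H$, this is (4).

For an earlier $s$, put $y_x=r(s,x)+V'(x)$. The vector $y$ ranges over an open subset of $\mathbb R^{N(s)}$. By induction,
$$W^\rho(s,x)=c(x)y_x+k_x,\qquad k_x=\rho(s,x)-c(x)r(s,x)+b(x).$$
Take any three successors, labelled $1,2,3$. By (4), the determinant
$$(c(1)y_1+k_1)(y_3-y_2)+(c(2)y_2+k_2)(y_1-y_3)+(c(3)y_3+k_3)(y_2-y_1)$$
vanishes on an open set, hence identically. The coefficient of $y_1y_2$ gives $c(1)=c(2)$, and that of $y_3$ gives $k_1=k_2$. So $c(x)$ and $k_x$ are constant on $N(s)$, which proves the claim at $s$. At $s_1$, the claim says that $\rho-cr$ is a shaping.

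*Step 3: conclusion.* Suppose first that $\rho=cr+\text{shaping}$, so that $c<0$. Take $t=-1/c$, and perturb one row at $s_1$ to break the indifference for $r$.

Otherwise, Step 2 gives a positive $r$-regular $P_1\in U$ that is not indifferent for $\rho$. For small $t>0$, repair its rows so that (2) holds for $r+tρ$ with the same values. The resulting $P'\in U$ is indifferent for $r+t\rho$. By continuity it is not indifferent for $\rho$, and therefore not for $r$. □

**Proof of Theorem 1.** We first construct a regular environment, going backward through the layers. If $W(s,\cdot)$ is nonconstant, then $V(s)$ can be any number strictly between its minimum and maximum. Choosing these numbers generically makes $W$ nonconstant at each state of the preceding layer. The assumption on $\mathcal S_H$ starts the induction.

Suppose the conclusion fails. Since $\rho$ is not a shaping, Lemma 2 applies and gives $P'$ and $t$. Neither reward is indifferent in $P'$. By Lemma 1, the two learners also have the same law under $P'$. This common process beats the baseline for both $r$ and $\rho$, hence for $r+t\rho$.

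But every strategy, including a history-dependent one, has the same expected return for $r+t\rho$ in $P'$, since the extreme returns are attained by Markov policies. This is a contradiction. □

## Appendix B. Proof of Theorem 2

In Appendices B and C, $O(\cdot)$ hides a universal power of $M$. We index transitions by $j=(s,x)$ and put
$$\delta_j=r(s,x)+\bar V(x)-\bar V(s),\qquad \ell_j=\mathbb E_P[\Delta Z_j]/\eta .$$
Since $\beta$ is small, $\bar\pi$ and $\bar d$ are at least $1/(2M)$. Thus $\varphi_j,z_j,\ell_j$ are $O(1)$. Returns from any state differ by at most $1$, and the $\delta_j$ along a path sum to $R-\bar V(s_1)$. Therefore
$$\frac1{2H}\le\|\delta\|_\infty\le1 .$$

*Step 1: environments form a convex set.* We use the sequence form (von Stengel, 1996). Represent an environment by the product $e(\tau)$ of its transition probabilities.

A nonnegative function $e$ arises in this way exactly when there are functions $e_1=1,e_2,\dots,e_{H+1}=e$ of the histories such that
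$$\sum_xe_{h+1}(\text{history},a,x)=e_h(\text{history})\quad\text{for every }a .$$
The transition probabilities are then $e_{h+1}/e_h$, and are arbitrary where $e_h=0$. These constraints are affine. So an affine combination of environments is an environment whenever it is pointwise nonnegative.

Write $\pi(\tau)=\prod_h\pi(a_h|s_h)$. The return $J_e(\pi)=\sum_\tau e(\tau)\pi(\tau)R(\tau)$ is linear in $e$, and we use the same notation for signed $e$.

*Step 2: probe directions.* Let $\sigma(a)=\mathbb 1\{a=a^\circ\}-\bar\pi(a^\circ|s_1)$ and
$$\nu_j=e_P\,z_j=e_{\tilde P}\,\sigma(a_1)\,\varphi_j .$$
For small $\theta$, the function $e_{\tilde P}+\theta\nu_j$ is an environment. It is obtained by adding $\theta\sigma(a_1)\big(\mathbb 1_x-\bar P(\cdot|s)\big)/\bar d(s)$ to the rows at $s$. So $\nu_j$ is a multiple of a difference of two environments.

The product $e_{\tilde P}\varphi_jR$ does not depend on $a_1$. Summing over $a_1$ gives
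$$J_{\nu_j}(\pi')=\big(\pi'(a^\circ|s_1)-\bar\pi(a^\circ|s_1)\big)\,\Phi_j(\pi'),\qquad \Phi_j(\pi')=\mathbb E^{\pi'}_{\tilde P}[\varphi_jR].$$
Under $\tilde P$ and $\bar\pi$, the states follow the chain $\bar P$. Conditioning on the history up to $(s_h,a_h)$ gives
$$\Phi_j(\bar\pi)=\sum_{x'}\big(\mathbb 1\{x'=x\}-\bar P(x'|s)\big)\big(r(s,x')+\bar V(x')\big)=\delta_j .$$
Also, $\Phi_j$ is Lipschitz with constant $H\|\varphi_j\|_\infty$. Put $\Delta(\pi')=\pi'(a^\circ|s_1)-\pi(a^\circ|s_1)$. Since $\|\bar\pi-\pi\|\le\beta$ and $\eta\le\beta$, every $\pi'\in\mathcal C$ satisfies
$$J_{\nu_j}(\pi')-J_{\nu_j}(\pi)=\delta_j\,\Delta(\pi')+O(\beta\eta).\tag{5}$$

*Step 3: a flat environment.* We claim that there is an environment $e_0\ge e_P/(2M)$ with
$$F_{e_0}(\pi')-F_{e_0}(\pi)=O(\beta\eta)\quad\text{for all }\pi'\in\mathcal C.\tag{6}$$
In the stalled case, take $e_0=e_P$.

In the free case, put $q=1/M$ and
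$$P^-(\cdot|s,a)=(1+q)\sum_b\pi(b|s)P(\cdot|s,b)-qP(\cdot|s,a).$$
These rows are nonnegative because $\pi\ge q$. Under $\pi$, the environments $P^-$ and $P$ have the same state chain and the same values. The advantages in $P^-$ are $-q$ times those in $P$. Therefore, for
$$e_0=\frac{q\,e_P+e_{P^-}}{1+q},$$
the derivative of $J_{e_0}$ at $\pi$ vanishes. Expanding the product $\pi'(\tau)$ bounds the remainder by $(1+\eta)^H-1-H\eta\le(H\eta)^2$. This proves (6).

*Step 4: two opposite perturbations.* Let $\|y\|_1\le3$, and put
$$\gamma=\langle y,\delta\rangle,\qquad \theta=\beta^{1/3},\qquad e_\pm=e_0\pm\theta\sum_jy_j\nu_j .$$
Since $|\nu_j|=O(e_P)$ and $\beta$ is small, $e_\pm$ are environments. By (5) and (6),
$$F_{e_\pm}(\pi')-F_{e_\pm}(\pi)=\pm\theta\gamma\,\Delta(\pi')+O(\beta\eta)\quad\text{on }\mathcal C .$$
In both cases of the theorem, $\mathcal C$ contains moves with $\Delta\ge\kappa\eta$ and with $\Delta\le-\kappa\eta$. Hence $G_{e_\pm}\ge\max\{0,\kappa\theta|\gamma|-O(\beta)\}$, and so $G_{e_\pm}^2\ge\kappa^2\theta^2\gamma^2-O(\beta)$.

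Apply (1) in $e_+$ and in $e_-$, and add the two inequalities:
$$\theta\gamma\big(\mathbb E_{e_+}[\Delta]-\mathbb E_{e_-}[\Delta]\big)\ge2\eta\big(\kappa^3\theta^2\gamma^2-O(\beta)\big).$$
The difference of expectations equals $2\theta\eta\langle y,\ell\rangle+O(\eta\theta^2)$. For $n=1$ this is exact, by linearity in $e$. In the stalled case it follows by expanding the identity of Lemma 1,
$$\mathbb E_{e_\pm}[\Delta]=\mathbb E_P\Big[\Delta\prod_{\tau\in\mathcal D}\big(1\pm\theta\langle y,z(\tau)\rangle\big)\Big],$$
in which $n\theta|\langle y,z\rangle|\le1$. Dividing by $2\eta\theta^2$, we obtain
$$\langle y,\delta\rangle\langle y,\ell\rangle\ge\kappa^3\langle y,\delta\rangle^2-b\qquad\text{for all }\|y\|_1\le3,\tag{7}$$
where $0<b=O(\beta/\theta^2+\theta)=O(\beta^{1/3})$.

*Step 5: the two vectors are nearly parallel.* Let $i$ maximize $|\delta_i|$, and put $c=\ell_i/\delta_i$. Taking $y=\mathbb 1_i$ in (7) gives $c\ge\kappa^3-4H^2b\ge\kappa^3/2$.

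For any $j$, take $y=\mathbb 1_j-(\delta_j/\delta_i)\mathbb 1_i\pm\sqrt b\,\mathbb 1_i$. Then (7) gives
$$\pm\sqrt b\,\delta_i(\ell_j-c\delta_j)+b\,\delta_i\ell_i\ge-b .$$
Thus $|\ell_j-c\delta_j|\le\sqrt b\,(2H+|\ell_i|)=O(\beta^{1/6})$. □

## Appendix C. Proof of Theorem 3

Put $\zeta=\sqrt{\ln(2/\xi)/K}$. The definition of $M$ implies that the numbers of states and actions are $O(1)$. We apply the Azuma–Hoeffding inequality to $O(1)$ martingales, so that all the bounds below hold together with probability $1-\xi$.

*Estimated dynamics.* Each state-action pair has probability at least $M^{-2}$ in every episode. The empirical transition frequencies are therefore within $O(\zeta)$ of $P$. Near $P$, the scores (3) are $O(1)$-Lipschitz in the dynamics. Replacing the estimate by $P$ thus changes $2\hat r/(K\eta)$ by $O(\zeta)$ in case (a) and by $O(\zeta/\eta)$ in case (b). From now on, the scores use the true $P$.

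*Reference policy.* In case (b), each row of the empirical policy is within $O(\zeta)$ of a weighted average of the corresponding rows of $\pi_1,\dots,\pi_{K/2}$. The condition on $K$ makes this error at most $\eta\le\beta$. So $\|\bar\pi_k-\pi_k\|\le2\beta$. In both cases, for $k>K/2$, the policy $\bar\pi_k$ is fixed before $\mathcal D_k$ is drawn. Theorem 2 therefore applies conditionally on the past, with $2\beta$ in place of $\beta$.

*Averaging.* We have $\Delta_kZ_k/\eta=O(1)$. Summing over $k>K/2$ gives
$$\frac2{K\eta}\sum_k\Delta_kZ_k=\bar c\,(r+\text{shaping})+O(\beta^{1/6}+\zeta),$$
where $\bar c\ge\kappa^3/2$ is the average of the factors $c$. This proves case (a).

In case (b), write
$$Y_kZ_k=\Delta_kZ_k+\pi_k(a^\circ|s_1)Z_k+\big(Y_k-\pi_{k+1}(a^\circ|s_1)\big)Z_k .$$
The second term has mean zero given the past. Indeed, $\sum_\tau\nu_j(\tau)\pi_k(\tau)=0$, because $\nu_j$ is a multiple of a difference of environments. The third term has mean zero given everything up to $\pi_{k+1}$. Both terms are $O(1)$, so they add $O(\zeta/\eta)$ to the normalized sum. This proves case (b).

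Finally, a reward error of $\varepsilon$ changes every return by at most $H\varepsilon$, and a shaping changes all returns equally. □

## Appendix D. Proof of Theorem 4

In this appendix, constants may depend on the task but not on $n,K,\eta$. Since $K\eta\to0$, the policies converge uniformly to $\pi_1$, and their entries exceed some $q>0$.

In a Markov environment, put
$$g_{s,a}=d^\pi(s)\big(Q^\pi(s,a)-Q^\pi(s,a^\circ)\big),\qquad a\ne a^\circ .$$
Moving mass $u$ from $a^\circ$ to $a$ at the single state $s$ changes $J$ by exactly $ug_{s,a}$. More generally,
$$J(\pi')-J(\pi)=\sum_{s,a}d^{\pi'}(s)\,(\pi'-\pi)(a|s)\,Q^\pi(s,a),$$
and $d^{\pi'}\le q^{-H}d^\pi$. So an environment is indifferent exactly when $g=0$. For free updates with $\eta\le q$, we also get
$$\tfrac12\|g\|_\infty\le G\le q^{-H}\|g\|_1 .\tag{8}$$

### Part (a)

*The estimator.* Let $\psi_{P'}(\pi)$ be the vector of probabilities of the transitions $(s,x)$, so that $J_{P',\rho}=\langle\rho,\psi_{P'}\rangle$. Put
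$$X_k(P')=\frac{\psi_{P'}(\pi_{k+1})-\psi_{P'}(\pi_k)}{\eta}.$$
Since $\psi$ is polynomial in $(P',\pi)$, the maps $X_k$ are uniformly bounded and uniformly Lipschitz in $P'$.

Let $\mathcal N$ be the set of Markov environments with entries in $\frac1n\mathbb Z$ and $D(P')<t'$. Its size is polynomial in $n$. Let $t''=(t+t')/2$, and let $w_k$ be the weight of $\mathcal D_k$ in Lemma 1. Define
$$\hat X(P')=\frac1K\sum_kw_k\,\mathbb 1\{w_k\le e^{nt''}\}\,X_k(P'),\qquad S(\rho)=\min_{P'\in\mathcal N}\langle\rho,\hat X(P')\rangle .$$
The *observer* maximizes $S$ over unit vectors orthogonal to the shapings.

*Concentration.* Let $\bar X(P')=\frac1K\sum_k\mathbb E_{P'}[X_k(P')\mid\text{past}]$. Under $P'\in\mathcal N$, and given the past, $\ln w_k$ is a sum of $n$ independent terms. These have mean at most $t'+o(1)$ and uniformly bounded variance. By Lemma 1 and Chebyshev's inequality, the truncation causes a bias $O(1/n)$.

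Under $P$, each summand has conditional second moment $O(e^{nt''})$, because $\mathbb E_Pw_k=1$. The martingale part of $\hat X$ thus has variance $O(e^{-n(t-t'')})$. A union bound gives $\max_{\mathcal N}\|\hat X-\bar X\|\to0$ in probability.

*The true reward.* Let $r^\natural$ be the normalized projection of $r$ orthogonally to the shapings. By (1), $S(r^\natural)\ge-o(1)$ in probability.

*Other rewards.* Let $\rho_0\ne r^\natural$ be another candidate. As $I^+(r)<t'$, Lemma 2 gives $P_0$ and $t_0>0$ such that $D(P_0)<t'$, $P_0$ is not indifferent for $r$, and $\langle r+t_0\rho_0,X_k(P_0)\rangle=0$ identically. The uniform bounds on $X_k$ give
$$|\langle r+t_0\rho,\bar X(P')\rangle|=O\big(\|\rho-\rho_0\|+\|P'-P_0\|\big).$$
By (1) and (8), there is $\gamma_0>0$ with $\langle r,\bar X(P')\rangle\ge\gamma_0$ for $P'$ near $P_0$ and $n$ large.

Choose $P'\in\mathcal N$ tending to $P_0$. With probability tending to one, $S\le-\gamma_0/(2t_0)$ on a fixed neighbourhood of $\rho_0$. For each $\varepsilon>0$, finitely many such neighbourhoods cover the candidates at distance at least $\varepsilon$ from $r^\natural$. This proves consistency.

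For fixed $n$, the weights are bounded. The same argument works without truncation, using all Markov environments with entries in $\mathbb Z/\lceil\ln K\rceil$.

### Part (b)

The set of pairs consisting of a reward and an indifferent environment is closed, and the set of environments is compact. So $I$ is lower semicontinuous. Choose $t<t_1<t_2<t_3<I(r)$. For $r'$ near $r$, we have $I>t_3$ on the whole segment $[r,r']$.

In the simplex of all distributions on trajectories, define
$$B_i=\{\mu:\mathrm{KL}(\mu\,\|\,\mu_P^{\pi_1})\le t_i\}.$$
By continuity, $B_i$ is at positive distance from the complement of $B_{i+1}$.

*Step 1: a common ascent direction.* For $s\in\mathcal S_h$ and $a\ne a^\circ$, let
$$\hat g_{s,a}(\tau)=R(\tau)\,\mathbb 1\{s_h=s\}\left(\frac{\mathbb 1\{a_h=a\}}{\pi(a|s)}-\frac{\mathbb 1\{a_h=a^\circ\}}{\pi(a^\circ|s)}\right).$$
Its mean $g(\mu)$ is linear in $\mu$, and equals the vector $g$ above when $\mu=\mu^\pi_{P'}$. Define $\hat g'$ and $g'$ likewise from $r'$. Below, $|\cdot|$ is the Euclidean norm.

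Take $\pi=\pi_1$, and consider the compact set of laws $\mu^{\pi}_{P'}\in B_3$ with $P'$ Markov. On this set the segment $[g,g']$ avoids zero. So $g/|g|+g'/|g'|$ has positive inner product with both $g$ and $g'$. By the Weierstrass theorem, some polynomial vector field $f(\mu)$ has the same property.

Keep $f$ fixed. For $\pi$ near $\pi_1$, define the polynomials
$$v=|g|^2|g'|^2f,\qquad \lambda=|g'|^2\langle f,g\rangle,\qquad L=\lambda\,\mathrm{Id}+|g'|^2(fg^\top-gf^\top).$$
Define $\lambda'$ and $L'$ by exchanging $g$ and $g'$. Direct multiplication gives
$$Lg=v=L'g'.$$
The symmetric part of $L$ is $\lambda\,\mathrm{Id}$. By compactness there is $c\in(0,\frac12]$ such that $\lambda,\lambda'\ge2c$ at every Markov law $\mu^\pi_{P'}\in B_3$, for all $\pi$ near $\pi_1$.

*Step 2: the learners.* A polynomial $p(\mu)$ of degree at most $m$ has a unique symmetric unbiased estimator $U_mp$ based on $m$ independent samples. This estimator is linear in $p$. For bounded degree and coefficients, it is bounded and has variance $O(1/m)$, uniformly in $\mu$ (Halmos, 1946; Hoeffding, 1948).

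For a sample of $n-1$ trajectories, let $T$ indicate that its empirical law lies in $B_2$. Put
$$\Gamma=T\,U_{n-1}L+(1-T)\,\mathrm{Id},\qquad u(\mathcal D)=\frac1n\sum_{i=1}^n\Gamma(\mathcal D\setminus\tau_i)\,\hat g(\tau_i).$$
Define $u'$ likewise from $L'$ and $\hat g'$. Both are bounded in sup norm by a constant $A$.

The *learner* for $r$ picks a coordinate $(s,a)$ uniformly and moves mass $\eta u_{s,a}/(2A)$ from $a^\circ$ to $a$ at $s$. The *learner* for $r'$ does the same with $u'$.

*Step 3: both learners improve.* Fix a Markov $P'$ and let $\mu=\mu^\pi_{P'}$. Since $\tau_i$ is independent of the rest of the batch, the expected gain is a fixed positive multiple of
$$\eta\,\langle\mathbb Eu,g\rangle=\eta\,g^\top\mathbb E[\Gamma]\,g=\eta\,|g|^2\;\mathbb E\big[T\,U_{n-1}\lambda+1-T\big].$$
If $\mu\in B_3$, the last expectation is at least $2c-o(1)$, because $U_{n-1}\lambda$ converges in mean to $\lambda(\mu)\ge2c$. If $\mu\notin B_3$, then $\mathbb ET=o(1)$ and the expectation is $1-o(1)$. Both estimates are uniform.

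By (8), for large $n$ the update is $(\kappa,0)$-improving with a fixed $\kappa>0$. The same holds for $r'$.

*Step 4: the learners almost always agree.* Suppose the empirical law of $\mathcal D$ lies in $B_1$. For large $n$, every leave-one-out empirical law then lies in $B_2$. So
$$u(\mathcal D)=\frac1n\sum_i(U_{n-1}L)(\mathcal D\setminus\tau_i)\,\hat g(\tau_i)=(U_nv)(\mathcal D).$$
The second equality holds because the middle expression, as a function on all batches, is symmetric and unbiased for $Lg=v$. The same argument gives $u'(\mathcal D)=(U_nv)(\mathcal D)$.

By the method of types, a batch drawn with $P$ and $\pi_1$ has empirical law outside $B_1$ with probability at most $e^{-nt_1+o(n)}$. Using $\pi_k$ instead multiplies batch probabilities by at most $e^{o(n)}$.

Couple the two runs so that they share their batches and random coordinates until the first such batch. They then differ with probability at most $Ke^{-nt_1+o(n)}\to0$. □
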